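# The Variance Cap Sets the Regret Exponent of Discounted Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Thompson Sampling (DS-TS), as defined by Qi, Wang and Zhu, has two parameters: a discount factor and a cap on the sampling variance. Its existing analysis tunes the first, treats the second as a constant, and gives regret $\tilde O(\sqrt{TB})$ over $T$ rounds with $B$ phases. We ask what DS-TS can achieve when both are tuned. Suppose that the best mean is always at least $a$ and the other means are at most $b$, where $0<b<a<1$. For arbitrary rewards in $[0,1]$, we prove that the best worst-case regret over all tunings is $\tilde\Theta(B(T/B)^{\kappa})$ with
$$\kappa=\min\Big\{\frac12,\ \frac{b^2}{b^2+(a-b)^2}\Big\}.$$
Thus DS-TS beats the square root exactly when $a>2b$. If suboptimal arms pay zero with probability bounded below, the exponent is $b^2/(a^2+b^2)$, which is always below $1/2$. These gains need a shrinking cap and only polylogarithmic memory. For Bernoulli rewards, tuning the cap alone gives sublinear regret with any fixed discount factor.

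## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and observes only that arm's reward. When the reward distributions change over time, old observations become misleading. Active methods respond by testing for changes. Passive methods forget at a fixed rate, using a sliding window or a discount factor $\gamma$.

The standard analyses of passive methods share one trade-off. A memory of $W=1/(1-\gamma)$ rounds costs about $W$ at each of the $B$ breakpoints. It also costs about $T/W$ in total, because every arm is relearned once per memory length. The balance is $\sqrt{TB}$.

Qi, Wang and Zhu (2023) give a bound of this form for DS-TS with Gaussian priors. Their algorithm has one more ingredient: the sampling standard deviation is capped at $\tau_{max}$. Their theory and experiments point in opposite directions on this cap. The bound worsens like $\exp(\mu_{max}^2/2\tau_{max}^2)$ as the cap decreases, where $\mu_{max}$ is the largest mean. In the experiments, lowering the cap to $\mu_{max}/5$ is what lets DS-TS outperform its competitors.

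In this paper we determine what the cap can do. We show that a small cap removes the cost $T/W$. For Bernoulli rewards, the regret per round of a stationary phase becomes at most $\exp(-\mu_{max}^2/2\tau_{max}^2)$ up to polynomial factors, even with a short memory. This gives regret exponents below $1/2$. We then prove a matching lower bound for general bounded rewards, valid for every discount factor and every cap. Finally, we show that for Bernoulli rewards the discount factor need not be tuned at all.

## 2. Related Work

Among passive methods, discounted UCB was proposed by Kocsis and Szepesvári (2006). Garivier and Moulines (2011) prove regret $\tilde O(\sqrt{TB})$ for it and for sliding-window UCB. They also prove an $\Omega(\sqrt T)$ lower bound for all policies, in which an arm improves while it is not being played. We use their counting lemma, and their idea of placing a change where the policy is not exploring.

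Raj and Kalyani (2017) study discounted Thompson Sampling with Beta priors. Trovò et al. (2020) analyze the sliding-window version, and Fiandri, Metelli and Trovò (2024) correct and extend that analysis. Qi, Guo and Zhu (2025) treat both versions for sub-Gaussian rewards. The regret bounds in these works all contain a term of order $T/W$, so they remain of order at least $\sqrt{TB}$ in our setting.

Active methods can do much better when changes are easy to see. Mukherjee and Maillard (2019) avoid forced exploration when all arms change together. The satisficing algorithm of Zhang, Zhu and Xie (2026), if given a threshold between $b$ and $a$, has regret $O(B\log T)$ over $B$ stationary phases. We do not improve on that algorithm. Our upper bounds improve the known guarantees for passive methods, and our lower bounds concern DS-TS.

The mechanism we use is a form of the hot stove effect of Denrell and March (2001): a learner stops sampling an option after a bad outcome and so never corrects its estimate. Our fixed-discount result compares DS-TS with the finite-memory rule of Robbins (1956), which leaves an arm after a run of failures. Bayati et al. (2020) use a ruin estimate to show that a greedy policy can stay on a good arm, and Lemma 3 uses the same idea.

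## 3. Problem Formulation

There are $K\ge2$ arms. In round $t\le T$, arm $i$ has a reward $X_t(i)\in[0,1]$ with mean $\mu_t(i)$. Rewards in different rounds are independent, and their distributions are fixed in advance. The learner plays $i_t$ and observes $X_t(i_t)$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\max_i\mu_t(i)-\mu_t(i_t)\big).$$

**Separated intervals.** An interval $I$ of rounds is *$(a,b)$-separated* if some arm, written $*$, satisfies
$$\mu_t(*)\ge a>b\ge\mu_t(i)\qquad\text{for all } t\in I,\ i\neq *.$$
The distributions may change within $I$. Every stationary phase with a unique best arm is separated for suitable $a,b$. Let $k(I)$ be the number of rounds of $I$ with $i_t\ne *$.

**Separated environments.** Fix $p\in(0,1)$, $0<b<a\le1-p$ and $z\in[0,b]$. The class $\mathcal E_z$ consists of the environments with the following properties.

1. The horizon splits into at most $B$ intervals, each $(a,b)$-separated.
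2. If $z<b$, then $\mathbb P(X_t(i)\le z)\ge p$ whenever $i$ is suboptimal in round $t$.

So $\mathcal E_b$ puts no condition on the shape of the distributions, and $\mathcal E_0$ contains all Bernoulli environments with property 1. We write
$$L=T/B,\qquad d=a-z,\qquad \kappa=\min\Big\{\frac12,\ \frac{b^2}{b^2+d^2}\Big\}.$$

## 4. Discounted Thompson Sampling

The parameters are $\gamma\in[1/2,1)$, a range containing that of Qi et al. (2023), and the cap $\tau=\tau_{max}>0$. Put $W=1/(1-\gamma)$. Before round $t$, each arm has a count and an estimate,
$$N_t(i)=\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{i_s=i\}\le W,\qquad \hat\mu_t(i)=\frac1{N_t(i)}\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{i_s=i\}X_s(i),$$
with $\hat\mu_t(i)=0$ if $N_t(i)=0$. DS-TS draws independent standard Gaussians $Z_t(i)$ and plays the arm that maximizes
$$\theta_t(i)=\hat\mu_t(i)+\tau_t(i)Z_t(i),\qquad \tau_t(i)=\min\{N_t(i)^{-1/2},\tau\}.$$
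We write $\bar\Phi(x)=\mathbb P(Z_t(i)>x)$.

**Related to the uncapped algorithm.** While an arm is not played, its count decays and its estimate stays fixed. Without a cap, its variance grows until the arm is tried again. With a cap, the arm can remain unplayed long after its data have lost their weight. Its next reward then almost completely overwrites its estimate. One low reward can therefore keep an arm out of play for a very long time, whether or not the arm is good.

## 5. Our Results

### 5.1 Upper Bounds

The first theorem holds whatever happened before the interval $I$.

**Theorem 1.** For all $K\ge 2$ and $\Delta\in(0,1]$ there is $W_0$ with the following property. Let $\tau\le1$, $W\ge\max\{W_0,\tau^{-7}\}$ and $\lambda=\max\{\tau^{-2},\log W\}$. Let $I$ be $(a,b)$-separated with $a-b\ge\Delta$.

(i) We have
$$\mathbb E\,k(I)\le\lambda^5\big(We^{b^2/2\tau^2}+|I|/W\big).$$

(ii) Suppose also that $W\le e^{1/\tau}$, $z\in[0,b]$, and $\mathbb P(X_t(i)\le z+\tau^2)\ge\tau^2$ for all $t\in I$ and $i\ne*$. Then
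$$\mathbb E\,k(I)\le\lambda^5W\big(e^{b^2/2\tau^2}+|I|\,e^{-(a-z)^2/2\tau^2}\big).$$

For small $\tau$, the last hypothesis holds throughout $\mathcal E_z$. For $z<b$ this is immediate. For $z=b$, Markov's inequality gives $\mathbb P(X_t(i)>b+\tau^2)\le b/(b+\tau^2)\le1-\tau^2$. Summing over the intervals gives the following.

**Corollary 1.** If $b<d$, take $\tau^2=(b^2+d^2)/(2\log L)$ and $\gamma=1-\tau^7$. If $b\ge d$, take $\tau=1$ and $\gamma=1-L^{-1/2}$. For $L$ large enough, every environment in $\mathcal E_z$ has
$$R_T\le BL^\kappa(\log L)^9.$$

**Remark 1.** Consider a stationary Bernoulli problem with a unique best arm, and let $\gamma=1-\tau^7$. For small $\tau$, part (ii) bounds the long-run regret per round by $\tau^{-17}e^{-\mu_{max}^2/2\tau^2}$. This vanishes faster than every power of $1-\gamma$. The Gaussian tail that divides the bound of Qi et al. (2023) multiplies ours.

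**Remark 2.** There is no conflict with the lower bound of Garivier and Moulines. If the best arm keeps its mean $x$ while another arm overtakes it, then $x$ plays the role of $a$ in one phase and of $b$ in the next. The corresponding terms $|I|e^{-x^2/2\tau^2}$ and $e^{x^2/2\tau^2}$ sum to at least $2\sqrt{|I|}$.

### 5.2 Lower Bounds

**Theorem 2.** There are $c,C,L_0>0$, depending only on $K,a,b,z,p$, such that the following hold for $B\ge2$, $L\ge L_0$ and every $\gamma$.

(i) For every $\tau>0$, some environment in $\mathcal E_z$ has $R_T\ge BL^\kappa(\log L)^{-C}$.

(ii) If $\tau\ge d/\sqrt{\log L}$, some environment in $\mathcal E_z$ has $R_T\ge c\sqrt{TB/\log L}$.

**Corollary 2.** For $B\ge 2$ and large $L$, up to powers of $\log L$,
$$\inf_{\gamma,\tau}\ \sup_{\mathcal E_z}R_T=\tilde\Theta\big(B^{1-\kappa}T^{\kappa}\big).$$
For $z=b$, the exponent is below $1/2$ if and only if $a>2b$. For $z=0$ it equals $b^2/(a^2+b^2)$.

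**Remark 3.** The threshold in (ii) is sharp when $b<d$. If $\tau=x/\sqrt{\log L}$ with $b<x<d$, Theorem 1 gives the exponent $\max\{b^2/2x^2,\ 1-d^2/2x^2\}<1/2$.

### 5.3 A Fixed Discount Factor

**Theorem 3.** Fix $K$, $\gamma$, $p$ and $\Delta>0$. There is $C$ with the following property. Suppose that all rewards are Bernoulli with means at most $1-p$, and that the horizon $T\ge3$ splits into $(a_j,b_j)$-separated intervals $I_j$ with $a_j-b_j\ge\Delta$. Let $\tau=\gamma^r$ for an integer $r$ with $\tau^2\le1-\gamma$. Then
$$R_T\le Cr(\log T)^C\sum_j\frac{1+|I_j|(1-a_j)^r}{(1-b_j)^r}.$$

**Corollary 3.** If there are $B$ intervals, all $(a,b)$-separated, and $L$ is large, then $r=\lceil\log L/\log\frac1{1-a}\rceil$ gives
$$R_T=\tilde O\big(BL^{\log(1-b)/\log(1-a)}\big).$$

**Remark 4.** The corollary applies, for example, to $\gamma=2/3$, a memory of three rounds. For $a=0.99$ and $b=0.8$ its exponent is about $0.35$, while $b^2/(a^2+b^2)$ is about $0.40$. So Theorem 2(i) needs non-Bernoulli rewards.

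## 6. Proofs of the Bounds

The lemmas stated in this section are proved in Appendix B.

### 6.1 Proof of Theorem 1

**Proof outline.** We first bound the time until the best arm acquires a large count. From then on it keeps a large count, and its samples stay above $a-o(1)$. Under the hypotheses of (ii), every other arm is soon reset to an estimate of at most $z+o(1)$. It then needs a Gaussian deviation of about $(a-z)/\tau$ to be played again.

Constants in $O(\cdot)$ depend only on $K$ and $\Delta$. As $W\to\infty$, the hypotheses give $\lambda\to\infty$ and $\lambda^3/W\to0$, uniformly in $\tau$. We take $W_0$ large enough for the inequalities below. Set
$$\varepsilon=1/\lambda,\quad A=14\lambda^3,\quad J=\lceil K(4A+1)\rceil,\quad \ell=\lceil3(J+16A)\rceil,\quad H=\lceil2W\log W\rceil,$$
$$a'=a-3\varepsilon,\qquad b'=b+3\varepsilon,\qquad m=b+\Delta/2.$$
Then $W\gamma^H\le1/W\le\varepsilon\le\tau^2$ and $\ell=o(W)$. We may assume that the last round of $I$ is repeated forever, so that the hypotheses also hold after $I$.

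**Definition 1.** Arm $i$ is *heavy* in round $t$ if $N_t(i)\ge A$, and *light* otherwise. Round $t$ is *regular* if every heavy arm $i\ne*$ has $\theta_t(i)\le b'$, and $\theta_t(*)\ge a'$ in case $*$ is heavy.

By Lemma 6 in Appendix A, any $\lfloor W\rfloor$ consecutive rounds contain at most $J$ plays of light arms. Hence:

> **(★)** Among at most $W$ consecutive regular rounds, at most $J$ have both $i_t\ne*$ and $\max_i\theta_t(i)>b'$.

**Lemma 1.** A round at least $H$ rounds after the start of $I$ is irregular with probability at most $2Ke^{-7\lambda}$.

**Lemma 2.** From any stopping time in $I$ at which $*$ has count $N$, the expected number of plays of $*$ until $\hat\mu(*)\ge m$ is at most $2(N+1)/\Delta$. The same holds for an arm $i\ne*$ and the condition $\hat\mu(i)\le m$.

**Lemma 3.** Suppose that $t\in I$ and $\hat\mu_t(*)\ge m$. With conditional probability at least $\Delta^3/16$, either one of the rounds $t,\dots,t+\ell-1$ is irregular or $N_{t+\ell}(*)\ge4A$.

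The proof has five steps.

**Step 1.** Cut $I$ into at most $1+|I|e^{-3\lambda}$ pieces of length at most $\lceil e^{3\lambda}\rceil$. Fix a piece $I'$, and discard its first $H$ rounds at a cost of at most $H$. Let $\nu$ be the first irregular round that remains, or the first round after $I'$ if there is none. By Lemma 1, the rounds of $I'$ from $\nu$ on contribute at most $2K|I'|^2e^{-7\lambda}\le1$ in expectation. Let $\sigma$ be the first remaining round with $N_t(*)\ge4A$, or $\nu$ if that is earlier.

**Step 2.** We bound the time until $\sigma$. Let $q=\bar\Phi(b'/\tau)$, and consider the $H+J+1$ rounds after any stopping time. Let $t'$ be the first of the last $J+1$ of them with $\max_{i\ne*}\theta_t(i)\le b'$.

Suppose that all these rounds are regular and that $*$ is never played in them. Then $t'$ exists by (★). Also $N_{t'}(*)\le1/W$, so $\tau_{t'}(*)=\tau$. Since $*$ is not played in round $t'$ and its estimate is nonnegative, $\tau Z_{t'}(*)\le b'$. The event $\{t'=t\}$ is independent of $Z_t(*)$, so all this has probability at most $1-q$. The wait for the next play of $*$, truncated at $\nu$, therefore has conditional mean at most $2H/q$.

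An *attempt* waits until $\hat\mu(*)\ge m$ and then lasts $\ell$ more rounds. An attempt started before $\sigma$ begins with count below $4A$. By Lemma 2, its duration, truncated at $\nu$, has conditional mean $O(AH/q)$. By Lemma 3, each attempt reaches $\sigma$ with probability at least $\Delta^3/16$. By Fact 1 and $\varepsilon\le\tau^2$, we have $1/q=O(\tau^{-1}e^{b^2/2\tau^2})$. So the expected time until $\sigma$ is
$$O(AH/q)=O\big(\lambda^{9/2}We^{b^2/2\tau^2}\big).\tag{1}$$

**Step 3.** We claim that $*$ is heavy throughout $[\sigma,\nu)$. Otherwise let $t$ be the first round in this range at which it is light. Since $\gamma^W\ge1/4$, we have $t-\sigma>W$. In the $\lfloor W\rfloor$ rounds before $t$ we have $\theta(*)\ge a'>b'$. By (★), $*$ is played in all but $J$ of them. Thus $N_t(*)\ge(\lfloor W\rfloor-J)/4\ge A$, a contradiction.

Hence $\theta_t(*)\ge a'$ on $[\sigma,\nu)$. By (★), the number of suboptimal plays in this range is
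$$O\big(\lambda^3(1+|I'|/W)\big).\tag{2}$$

**Step 4.** Now assume the hypotheses of (ii). Then $\varepsilon=\tau^2$, and $\tau\le1/\log W$ is small. Fix $i\ne*$. For $t\in[\sigma,\nu)$ and $x<a'$, Step 3 gives
$$i_t=i\ \text{ and }\ \hat\mu_t(i)\le x\quad\Longrightarrow\quad \tau Z_t(i)\ge a'-x.\tag{3}$$
Call $i$ *dormant* when $\hat\mu_t(i)\le z+2\varepsilon$. By (3), the expected number of plays of $i$ in $[\sigma,\nu)$ while it is dormant is at most
$$|I'|\,\bar\Phi\big((a-z-5\varepsilon)/\tau\big)\le e^5|I'|e^{-(a-z)^2/2\tau^2}.$$

Starting from any stopping time in $[\sigma,\nu)$, wait until $\hat\mu(i)\le m$, and then wait for one more play of $i$. By Lemma 2, this uses $O(W)$ plays of $i$ in expectation. Once $\hat\mu(i)\le m$, the next $H$ values of $\tau Z_t(i)$ are all below $\Delta/4\le a'-m$ with probability at least
$$1-He^{-\Delta^2/32\tau^2}\ge1/2,$$
where we used $W\le e^{1/\tau}$. In that case, by (3), either $\nu$ arrives first or the next play of $i$ is made at count at most $1/W$. With conditional probability at least $\tau^2$, its reward is at most $z+\varepsilon$. The new estimate is then at most $z+\varepsilon+1/W$, so $i$ is dormant.

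By repeating this procedure, $i$ becomes dormant, or $\nu$ arrives, after $O(W/\tau^2)$ plays of $i$ in expectation. We pay this once at $\sigma$ and once after each dormant play. So the expected number of suboptimal plays in $[\sigma,\nu)$ is
$$O\big(\lambda W\,(1+|I'|e^{-(a-z)^2/2\tau^2})\big).\tag{4}$$

**Step 5.** Add (1) to (2) for part (i), and to (4) for part (ii), and sum over the pieces. Since $W\le e^\lambda$ and $\tau^{-2}\le\lambda$,
$$e^{-3\lambda}\,We^{b^2/2\tau^2}\le e^{-3\lambda/2}\le\min\{1/W,\ e^{-(a-z)^2/2\tau^2}\}.$$
The cost of the $|I|e^{-3\lambda}$ extra pieces is therefore absorbed by the terms proportional to $|I|$. Finally, $O(\lambda^{9/2})\le\lambda^5$ when $W_0$ is large. ∎

### 6.2 Proof of Theorem 2

**Proof outline.** A long memory is slow to notice that the best arm has deteriorated. For a short memory, we compare two probabilities: that of leaving a good arm in a stationary phase, and that of leaving a bad arm once the best arm has been reset to zero. The reward distributions in the two situations are affine images of each other. A concavity argument then compares the probabilities without computing either.

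Here $c$ denotes positive constants depending only on $K,a,b,z,p$. All estimates are for large $L$, uniformly in $\gamma$ and $\tau$.

**Lemma 4.** If $B\ge 2$ and $\min\{W,T\}$ is large enough, then for every $\tau$ some environment in $\mathcal E_z$ has $R_T\ge c\min\{T,BW\}$.

**Step 1.** For part (i), put
$$\rho=\min\{1,b^2/d^2\},\qquad n=\lfloor L^\kappa\rfloor,\qquad h=(n\log n)^{-1/\rho}.$$
Then $\kappa=\rho/(1+\rho)$ and $nh\le1$. If $W\ge n/(10\log n)$, Lemma 4 proves (i). So assume $W<n/(10\log n)$, which gives $\gamma^{n/2}\le n^{-5}$.

Let $\xi_t$ be independent variables, equal to $0$ with probability $p$ and to $1/(1-p)$ otherwise. A *double block* is a run of $2n$ rounds, and $Q$ denotes its second half. For $t\in Q$ define
$$M_t=\frac1W\sum_{k=1}^n\gamma^{k-1}\xi_{t-k},\qquad v^2=\tau^2+\min\{\tau^2,1/W\},\qquad g_t=\exp\Big(-\frac{d^2M_t^2}{2v^2}\Big).$$
Let $S=\sum_{t\in Q}g_t$. Its law does not depend on the position of the double block.

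Let $G$ be the event that each $t\in Q$ has a nonzero $\xi$ among the preceding $\lfloor n/2\rfloor$ rounds. Then $\mathbb P(G)\ge1-np^{\lfloor n/2\rfloor}=1-o(1)$. On $G$ we have $M_t\ge\gamma^{n/2}/W$, and hence
$$W\gamma^n\le n^{-3}M_t\qquad(t\in Q).\tag{5}$$

**Step 2.** Suppose that $\tau>1$ or $\mathbb P(S\ge nh)\ge p/4$. Use the stationary environment in which arm 1 pays $z+d\xi_t$, arm 2 pays $z$, and any other arms pay $0$. These rewards lie in $[0,1]$ because $a\le1-p$. With probability $1/K$, arm 2 is played in round 1, and its estimate equals $z$ from then on. Condition on this event, and split the later rounds into double blocks.

Suppose that only arm 1 has been played in a double block before round $t\in Q$. Then $N_t(2)\le W\gamma^n\le1$. If $\tau>1$, it follows that $\tau_t(2)\ge1$, so $\theta_t(2)>\theta_t(1)$ with probability at least $\bar\Phi(1)$. Thus $R_T\ge cT/n\ge cBn$.

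Now let $\tau\le1$. Then $\theta_t(2)-\theta_t(1)$ has conditional variance at least $v^2$. On $G$, inequality (5) gives
$$0\le\hat\mu_t(1)-z\le\frac{dM_t+\gamma^n}{1-\gamma^n}\le(1+1/n)\,dM_t.$$
Condition on the whole sequence $\xi$ and on the earlier Gaussians. The probability that $\theta_t(2)>\theta_t(1)$ is then at least $\bar\Phi((1+1/n)dM_t/v)$. If $g_t\ge h/2$, then $(dM_t/v)^2=O(\log n)$, and by Fact 1 this probability is at least $cg_t/\sqrt{\log n}$.

When $S\ge nh$, the terms with $g_t\ge h/2$ sum to at least $nh/2$. So each double block contains a suboptimal play with probability at least
$$(p/4-o(1))\big(1-e^{-cnh/\sqrt{\log n}}\big)\ge cnh/\sqrt{\log n}.$$
Since $1-\kappa/\rho=\kappa$, we obtain
$$R_T\ge cTh/\sqrt{\log n}\ge cBL^\kappa(\log L)^{-1/\rho-1/2}.$$

**Step 3.** It remains to treat $\tau\le1$ and $\mathbb P(S\ge nh)<p/4$. Since $dM_t\le1$, we always have $g_t\ge e^{-1/2\tau^2}$. The event $S<nh$ has positive probability, so $e^{-1/2\tau^2}<h\le1/n$. Thus
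$$2\tau^2\le1/\log n.\tag{6}$$

We build an environment from $\lfloor B/2\rfloor$ cycles, using two kinds of rounds.

- In a *preparation* round, arm 1 pays $a\xi_t$ and the other arms pay $0$.
- In a *test* round, arm 1 pays $b\xi_t$, arm 2 pays $a\xi_t$, and any other arms pay $0$.

Only one reward is observed per round, so sharing $\xi_t$ between arms does not affect the law of the play.

Given the earlier cycles, consider continuing with $n$ blocks of $n$ preparation rounds. If each block contains a suboptimal play with probability more than $1/2$, these rounds form the next cycle, and its regret is at least $an/2$. Otherwise, choose a block for which the event $E$ that only arm 1 is played in it has probability at least $1/2$. End the preparation after this block, and finish the cycle with $n$ test rounds $Q$. The chosen block and $Q$ form a double block.

These choices depend only on probabilities, so the environment is fixed in advance. Each cycle has at most two phases and at most $n^2+n\le2L$ rounds. After extending the last phase to round $T$, the environment lies in $\mathcal E_z$.

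**Step 4.** We show that each test costs $cn$. Let $E'$ be the event that the first play of arm 2 in $Q$, if there is one, has $\xi_t=0$. Then $\mathbb P(E\cap E')\ge p/2$. A *violation* is a round of $Q$ in which an arm $i\ge3$ is played, or arm 2 is played for the second time in $Q$.

On $E\cap E'\cap G$, suppose that the first violation is a play of arm $i$ in round $t$. Arm 1 was played in each of the previous $n$ rounds, except possibly one round in which $\xi=0$. Arms $i\ge3$ have estimate $0$. If $i=2$, its last reward was $0$ and was received at count at most $W\gamma^n$, so its estimate is at most $W\gamma^n$. With (5), this gives
$$\hat\mu_t(1)\ge bM_t,\qquad N_t(1)\ge W-2,\qquad\hat\mu_t(i)\le n^{-3}M_t.\tag{7}$$

Note that $\max\{\tau^{-2},W-2\}\ge(1-2\tau^2)\max\{\tau^{-2},W\}$. So, under (7), the variance of $\theta_t(i)-\theta_t(1)$ is at most $v^2/(1-2\tau^2)$. Put $\rho'=\rho(1-2/\log n)$. Condition on the whole sequence $\xi$ and on the earlier Gaussians. Whenever (7) holds, Fact 1 and (6) bound the probability that $\theta_t(i)\ge\theta_t(1)$ by
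$$\exp\Big(-\frac{(b-n^{-3})^2(1-2\tau^2)M_t^2}{2v^2}\Big)\le g_t^{\rho'}.$$
On $\{S<nh\}$, concavity gives
$$\sum_{t\in Q}g_t^{\rho'}\le n(S/n)^{\rho'}\le nh^{\rho'}\le e^4/\log n.$$
By a union bound over $t$ and $i$, there is no violation with probability at least $p/2-p/4-o(1)$. In that case arm 1 is played at least $n-1$ times in $Q$, each time at a loss of $a-b$. So every cycle costs $cn$, and $R_T\ge cBn$. This proves (i).

**Step 5.** For part (ii), Lemma 4 covers $W\ge\sqrt{L/\log L}$. Otherwise redefine $n=\lceil\sqrt{L\log L}\,\rceil$, so that $W\gamma^n\le1$. Let arm 1 always pay $a$, arm 2 pay $z$, and any other arms pay $0$. Condition on arm 2 being played in round 1, as in Step 2.

If only arm 1 has been played in a double block before $t\in Q$, then $\tau_t(2)\ge\min\{\tau,1\}\ge d/\sqrt{\log L}$. Hence $\theta_t(2)>\theta_t(1)$ with probability at least $\bar\Phi(\sqrt{\log L})\ge c/n$. Each double block therefore contains a suboptimal play with probability at least $c$, and $R_T\ge cT/n\ge c\sqrt{TB/\log L}$. ∎

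### 6.3 Proof of Theorem 3

**Proof outline.** At most one estimate is ever much larger than $\tau$. The algorithm stays with that arm until about $r$ consecutive failures bring its estimate down to the level of the noise.

We may assume that $T$ is large. Set
$$\Lambda=\log T,\qquad\eta=2\tau\Lambda,\qquad\zeta=\tau\Lambda^4,\qquad u=\Big\lceil\frac{\log(2W\Lambda^4)}{\log(1/\gamma)}\Big\rceil=O(\log\Lambda).$$
If $r\le u$, then $(1-a_j)^r\ge p^u=\Lambda^{-O(1)}$ and the bound is trivial. So let $r>u$. A failure multiplies the estimate of the played arm by $\gamma N/(\gamma N+1)\le\gamma$, where $N\le W$ is its count.

**Lemma 5.** Let $\Psi_t=\sum_i\hat\mu_t(i)-\max_i\hat\mu_t(i)$. Let $\nu$ be the first round in which $\Psi_t+\eta>\zeta$ or some $|Z_t(i)|>\Lambda$. Then $\mathbb P(\nu\le T)\le2/T$.

The rounds from $\nu$ on cost at most $2$ in expectation. Before $\nu$, an arm whose estimate exceeds $\zeta$ leads all others by more than $\eta$, and so it is played. Fix an interval $I_j$.

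**Step 1.** Suppose that $*$ succeeds and then fails in the next $k\le r-u$ rounds. Its estimate is at least $\gamma^k/W\ge2\zeta$, so before $\nu$ it is played again.

Start a *search* at the beginning of $I_j$, and whenever $*$ has just failed in $r-u$ consecutive rounds of $I_j$. A search ends at the next success of $*$, at $\nu$, or at the end of $I_j$. Every suboptimal play in $I_j$ before $\nu$ lies in a search. The expected number of searches is at most
$$1+|I_j|(1-a_j)^{r-u}\le\Lambda^{O(1)}\big(1+|I_j|(1-a_j)^r\big).\tag{8}$$

**Step 2.** Let $x$ be the largest estimate in a round. We call the round *favourable* in the following cases.

- $x>\zeta$, and the played arm is $*$ or fails. This has conditional probability at least $1-b_j$.
- $\tau<x\le\zeta$, an arm with estimate $x$ is played, and it is $*$ or fails. This has conditional probability at least $2^{-K}p$. Indeed, such an arm is played if its Gaussian is the only positive one.
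- $x\le\tau$, and $*$ is played. Since $\tau^2\le1/W$, we have $\tau_t(*)=\tau$. So this has conditional probability at least $2^{-K}\bar\Phi(1)$.

Along favourable rounds before $\nu$, no estimate increases until $*$ is played. Such a sequence has at most $r$ rounds of the first kind, since only one estimate can exceed $\zeta$ and $\gamma^r\le\zeta$. It has at most $Ku$ rounds of the second kind, since $\gamma^u\zeta\le\tau$. A play of $*$ succeeds with probability at least $\Delta$. Hence, from any state, the search ends within $r+Ku+1$ rounds with probability at least
$$\Delta\,(1-b_j)^r(2^{-K}p)^{Ku}\,2^{-K}\bar\Phi(1)=(1-b_j)^r\Lambda^{-O(1)}.$$
Its conditional mean length is therefore at most $r\Lambda^{O(1)}(1-b_j)^{-r}$. Multiplying by (8) and summing over $j$ proves the theorem. ∎

## 7. Discussion

We have determined the best regret of DS-TS on separated environments, over both of its parameters, up to logarithmic factors. When the exponent is below $1/2$, the optimal tuning of Corollary 1 uses the discount factor only to keep the memory short. The cap sets the rate of exploration.

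For $z=0$ and $T/B=10^4$, the cap in Corollary 1 lies between about $a/4.3$ and $a/3.0$. At this value of $T/B$, Qi et al. (2023) recommend on empirical grounds a cap between a fifth and a third of $\mu_{max}$. The agreement is only suggestive, since our bounds are asymptotic and their random environments need not have common levels $a$ and $b$.

Two questions remain open. We have not tried to find the correct logarithmic factors. Also, by Remark 4, Bernoulli rewards can allow a smaller exponent than $\mathcal E_0$ as a whole, and we do not know its exact value.

## Appendix A. Facts and Lemmas

**Fact 1 (Gaussian tails).** For $x\ge0$,
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le\bar\Phi(x)\le e^{-x^2/2}.$$

**Fact 2 (Hoeffding's lemma).** If $X\in[0,1]$ has mean $\mu$, then $\mathbb Ee^{y(X-\mu)}\le e^{y^2/8}$ for all real $y$.

**Lemma 6 (after Garivier and Moulines, 2011).** In at most $W$ consecutive rounds, an arm is played at count below $A$ at most $4A+1$ times.

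*Proof.* Since $W\ge2$, we have $\gamma^W\ge1/4$. At the $k$-th such play, the count is therefore at least $(k-1)/4$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix $t$ and $i\ne*$. Put $w_s=\gamma^{t-1-s}\mathbb 1\{i_s=i\}$ and $D=\sum_{s<t}w_s(X_s(i)-\mu_s(i))$. Each $w_s$ is determined before $X_s(i)$ is drawn, and $\sum_sw_s^2\le N_t(i)$. Applying Fact 2 round by round gives
$$\mathbb E\exp\big(4\varepsilon D-2\varepsilon^2N_t(i)\big)\le1.$$
So the probability that $i$ is heavy and $D\ge\varepsilon N_t(i)$ is at most $e^{-2\varepsilon^2A}\le e^{-7\lambda}$. The rounds before $I$ have total weight at most $W\gamma^H\le\varepsilon$. Outside the event just bounded, a heavy arm $i$ therefore has $\hat\mu_t(i)\le b+2\varepsilon$.

Its noise exceeds $\varepsilon$ only if $Z_t(i)>\varepsilon\sqrt A$, which has probability at most $e^{-7\lambda}$. The lower bound for $*$ is symmetric. A union bound over the arms finishes the proof. ∎

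### B.2 Proof of Lemma 2

Let $Y_t=N_t(*)(\hat\mu_t(*)-m)$. Then
$$Y_{t+1}=\gamma Y_t+\mathbb 1\{i_t=*\}(X_t(*)-m).\tag{9}$$
While $\hat\mu_t(*)<m$, we have $Y_t\le0$ and so $\gamma Y_t\ge Y_t$. The conditional mean of $Y_{t+1}-Y_t$ is then at least $\Delta/2$ times the conditional probability that $i_t=*$. The process starts at or above $-N$, and it is at most $1$ up to and including the first time that $\hat\mu(*)\ge m$. Summing the increments over a finite horizon, and letting that horizon grow, gives the bound. For $i\ne*$, apply the same argument to $N_t(i)(m-\hat\mu_t(i))$. ∎

### B.3 Proof of Lemma 3

Let $U$ be the running sum of $X_s(*)-m$ over the plays of $*$ from round $t$ on. The first term is at least $\Delta/4$ with probability at least $\Delta/4$, because it has mean at least $\Delta/2$ and is at most $1$. By Fact 2, $e^{-4\Delta U}$ is a nonnegative supermartingale. By the maximal inequality, $U$ never becomes negative with probability at least
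$$(\Delta/4)(1-e^{-\Delta^2})\ge\Delta^3/8.$$
Since $\ell$ is large, with probability at least $1-\Delta^3/16$ we have $Z_s(*)\ge0$ in at least $\ell/3$ of the next $\ell$ rounds.

Suppose that both events occur and that these rounds are regular. Consider one of them, $s$, and let $k$ be the number of plays of $*$ in $[t,s)$. If $k=0$, then $\hat\mu_s(*)\ge m$. If $k\ge1$, these plays have weights in $[1-\ell/W,1]$. Then (9), $Y_t\ge0$ and $U\ge0$ give $Y_s\ge-k\ell/W$. Since $N_s(*)\ge k/4$,
$$\hat\mu_s(*)\ge m-4\ell/W>b'.$$
Thus $\theta_s(*)>b'$ in at least $\ell/3$ rounds. By (★), $*$ is played at least $\ell/3-J\ge16A$ times. Hence $N_{t+\ell}(*)\ge4A$. ∎

### B.4 Proof of Lemma 4

Let $V=\lfloor\min\{W,T/2\}\rfloor$ and $V'=\lfloor(1-a)V/64\rfloor$. A cycle starts with $V$ rounds in which arm 1 pays $1$ and the other arms pay $0$. It ends with $V'$ rounds in which arm 2 pays $a$ and the other arms pay $0$. Use $\min\{\lfloor B/2\rfloor,\lfloor T/2V\rfloor\}$ cycles, and extend the last phase to round $T$. This environment lies in $\mathcal E_z$.

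If $W>T/2$, there is only one cycle. Otherwise $V=\lfloor W\rfloor$ and $\gamma^V\le1/2$. In both cases, at any time during the cycles, the rounds of the second kind have total discounted weight at most $2V'$.

If arm 1 is played fewer than $V/2$ times in the first part of a cycle, that part costs at least $V/2$. Otherwise, throughout the second part,
$$N_t(1)\ge\frac V2\gamma^{2V}\ge\frac V{32},\qquad\text{so}\qquad\hat\mu_t(1)\ge1-\frac{64V'}V\ge a\ge\hat\mu_t(2).$$
Arm 2 is then played with conditional probability at most $1/2$ in each of these rounds. Either way the cycle costs at least $aV'/2$ in expectation. Summing over the cycles proves the lemma. ∎

### B.5 Proof of Lemma 5

With probability at least $1-2KTe^{-\Lambda^2/2}\ge1-1/T$, all $|Z_t(i)|$ with $t\le T$ are at most $\Lambda$. On this event, the estimate of the played arm is always within $\eta$ of the largest one.

Call a round an *upset* if the played arm does not have the largest estimate. We always have $\Psi_{t+1}\le\sum_{i\ne i_t}\hat\mu_t(i)$. So $\Psi$ increases only at upsets, and then by at most $\eta$. If an upset is a failure, the largest estimate is unchanged, while the played estimate falls by at least $\hat\mu_t(i_t)/W\ge(\Psi_t/K-\eta)/W$. In that case
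$$\Psi_{t+1}\le\Big(1-\frac1{KW}\Big)\Psi_t+\eta.$$

Divide the upsets into consecutive groups of $n=\lceil\Lambda^2\rceil$. With probability at least $1-T(1-p)^n\ge1-1/T$, every group completed by round $T$ contains a failure. Over each such group, $\Psi$ changes to at most $(1-1/(KW))\Psi+n\eta$. Since $\Psi_1=0$, it is at most $KWn\eta$ at the end of each group. Hence, for all $t\le T$ and large $T$,
$$\Psi_t+\eta\le(KW+2)n\eta=O(\tau\Lambda^3)\le\zeta.\qquad∎$$
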